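# Proper Learning of Deterministic Two-Tape Translations with Polynomially Many Queries Requires $n^{3/2-o(1)}$ Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many predicates a learner must invent in order to identify a translation from membership and equivalence queries. Sugimoto and Ishizaka learn deterministic right linear translations in polynomial time, and their conjectures never have more predicates than the target. They proposed two extensions, to strings of different lengths and to larger classes of languages. We show that their guarantee fails by a polynomial factor for deterministic right linear systems that may change lengths, and for deterministic linear systems. If the target has at most $n$ predicates and the conjectures are deterministic systems of the same kind with at most $n^{3/2-\epsilon}$ predicates, then $2^{n^{\Omega(\epsilon)}}$ queries are necessary. The bound uses no complexity assumption, and it also holds for deterministic two-tape automata. For relations of larger fixed arity, the exponent $3/2$ can be replaced by an arbitrarily large constant.

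## 1 Introduction

We investigate the size of the conjectures needed to learn a translation, that is, a binary relation over strings, from a minimally adequate teacher. Translations are represented by elementary formal systems (EFS's, for short). The teacher answers questions about one designated predicate, and the learner must invent the others.

Sugimoto and Ishizaka [10] introduced deterministic right linear translation EFS's (DR-TEFS's), whose recursive clauses remove the first symbol of both arguments. Building on [6], they gave a polynomial time learning algorithm that invents no superfluous predicate: no conjecture has more predicates than a smallest DR-TEFS for the target [10, Lemma 14 and Theorem 16]. Angluin's algorithm for finite automata [1] has the same property. The paper [10] ends by proposing translations between strings of different lengths, and translations over larger classes of languages. We take a small step in each direction. In the first, a clause may leave one argument untouched. In the second, a clause may remove the last symbols instead of the first.

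Systems of the first kind are essentially deterministic two-tape automata [8]. Yokomori [11] learns such automata in polynomial time, using nondeterministic conjectures. Systems of the second kind correspond to deterministic linear automata, for which Nagy [7] gave a Myhill–Nerode type characterization. We know of no earlier superlinear lower bound on the size of the conjectures of a polynomial query learner for either model. A bound of this type is known for DNF formulas [5].

We show that, for both kinds of systems, a learner that asks polynomially many queries and conjectures deterministic systems of the same kind must use $\Omega(n^{3/2}/\log^{11}n)$ predicates on some target with at most $n$ predicates. If it is limited to $n^{3/2-\epsilon}$ predicates, it needs $2^{n^{\epsilon/4}}$ queries. The learner may know $n$ and may have unlimited computation time. For deterministic right linear systems of arity $\kappa(\kappa+1)$, we obtain a similar bound with exponent $(\kappa-1)/3$.

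The passage from a family of targets to a query lower bound is the standard adversary argument of [2, 3, 4]. The new part is the family. We construct exponentially many small systems that read their arguments in different orders. All of them nearly agree with one translation, which no small deterministic system defines. That a random reading order can save memory is known for read-once branching programs [9]. Here the only freedom is to interleave two strings, and the error probability has to be exponentially small.

## 2 Preliminaries

We follow the terminology of [10]. Let $\Sigma=\{0,1,\#\}$. The empty string is $\varepsilon$, the $i$-th symbol of $w$ is $w[i]$, and the reversal of $w$ is $w^R$. Logarithms have base 2.

### 2.1 Two extensions of DR-TEFS

An EFS $\Gamma$ is a finite set of definite clauses whose terms are strings of constants and variables. Its least Herbrand model $M(\Gamma)$ is the set of provable ground atoms. With a binary start predicate $q_0$, it defines the translation $\{(w_1,w_2)\mid q_0(w_1,w_2)\in M(\Gamma)\}$. We call $\Gamma$ *deterministic* if no ground atom is an instance of the heads of two distinct clauses.

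A *deterministic asynchronous TEFS* (*DA-TEFS*) is a deterministic EFS with clauses of the forms

1. $p(\varepsilon,\varepsilon)\leftarrow$,
2. $p(ax,by)\leftarrow q(x,y)$, where $a,b\in\Sigma\cup\{\varepsilon\}$ and $ab\ne\varepsilon$.

A *deterministic linear TEFS* (*DL-TEFS*) is a deterministic EFS with clauses of the forms

1. $p(\varepsilon,\varepsilon)\leftarrow$,
2. $p(ax,by)\leftarrow q(x,y)$ or $p(xa,yb)\leftarrow q(x,y)$, where $a,b\in\Sigma$.

The DR-TEFS's are exactly the systems in both classes. We often call the arguments *tapes*.

### 2.2 Scanners and translations

One device covers both classes. A *scanner* has a finite set of states, an initial state, and a total transition function on $\Sigma$. Each state is labelled with the tape, 1 or 2, from which the next symbol is taken. The scanner *reaches* a state $z$ *with* $(X,Y)$ if it is in $z$ after taking exactly $X$ from tape 1 and $Y$ from tape 2.

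Let $W\subseteq\Sigma^*$ be prefix-free and $T\subseteq W\times W$. A scanner *respects* $T$ if, for each state $z$ and all strings $s,t$, the truth value of $(Xs,Yt)\in T$ is the same for all $(X,Y)$ such that $z$ is reached with $(X,Y)$ and $Xs,Yt\in W$.

The *fold* of $(w_1,w_2)$ is $(w_1w_2^R,\,w_1w_2^R)$. Since $W$ is prefix-free, folding is injective on $W\times W$. We write $T^\circ$ for the set of folds of members of $T$.

**Lemma 1** *Let $\Gamma$ have $N$ predicates. Suppose that $\Gamma$ is a DA-TEFS agreeing with $T$ on $W\times W$, or a DL-TEFS agreeing with $T^\circ$ on $(W\times W)^\circ$. Then some scanner with at most $5N$ states respects $T$.*

**Proof:** Let $\Gamma$ be a DA-TEFS. For $a,b\in\Sigma$, the heads $p(ax,y)$ and $p(x,by)$ have a common instance. Hence, for each predicate $p$, there is a tape from which all recursive clauses of $p$ remove a symbol. Make $p$ a state labelled with such a tape, and make $q_0$ initial.

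Suppose that the label of $p$ is 1; the other case is symmetric. On the symbol $a$, go to $q$ if $p(ax,y)\leftarrow q(x,y)$ is a clause. Otherwise go to a new state $(p,a)$ labelled 2. From there, on the symbol $b$, go to $q$ if $p(ax,by)\leftarrow q(x,y)$ is a clause, and otherwise go to a sink. This gives at most $4N+1$ states.

By determinism and induction on the number of steps, if $p$ is reached with $(X,Y)$, then
$$q_0(Xs,Yt)\in M(\Gamma)\iff p(s,t)\in M(\Gamma).$$
For the state $(p,a)$ the right side becomes $p(as,t)\in M(\Gamma)$, and for the sink it is false. So the scanner respects $T$.

Let $\Gamma$ be a DL-TEFS. The heads $p(ax,by)$ and $p(xa',yb')$ have a common instance, so all recursive clauses of $p$ work at the same end. Label $p$ with 1 for the left end and with 2 for the right end. On the symbol $a$, follow the clause that removes $a$ from both arguments, or go to a sink if there is none. If $p$ is reached with $(X,Y)$, then $\Gamma$ accepts the fold of $(Xs,Yt)$ exactly when $p(st^R,st^R)\in M(\Gamma)$. If the sink is reached, no such fold is accepted. So this scanner also respects $T$. □

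### 2.3 Types of queries

A *membership query* asks whether a tuple of strings belongs to the target relation. An *equivalence query* presents a system, called a *conjecture*. It is answered by *yes* or by a tuple on which the conjecture and the target disagree. The learner *succeeds* when an equivalence query is answered by *yes*; a final output counts as such a query.

Learning is *proper* if the conjectures belong to the same class of systems as the target. A *polynomial query learner* always succeeds, and at every moment its number of queries is bounded by a polynomial in $n$ and in the length of the longest counterexample so far. Here $n$ is a bound on the number of predicates of the target, which we may give to the learner.

The following is the usual adversary argument [2, 3, 4].

**Lemma 2** *Let $T$ be a relation, $E$ a set of tuples, and $\mathcal H$ a class of systems, each of which disagrees with $T$ somewhere on $E$. Let $(T_\sigma)$ be a finite family of relations such that, on each tuple, at most a fraction $\eta$ of them disagree with $T$.*

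*Then there are teachers for the $T_\sigma$ with the following property. Let a possibly randomized learner use only conjectures from $\mathcal H$ on these targets, and let $\sigma$ be uniformly random. With probability at least $1-Q\eta$, the learner does not succeed within its first $Q$ queries and receives only counterexamples from $E$ during them.*

**Proof:** For each $\Gamma\in\mathcal H$, fix a tuple $c(\Gamma)\in E$ on which $\Gamma$ disagrees with $T$. Each teacher returns $c(\Gamma)$ whenever this is a valid counterexample.

Fix the coins of the learner. Answer its membership queries according to $T$ and each conjecture $\Gamma$ by $c(\Gamma)$, until it has asked $Q$ queries, halts, or leaves $\mathcal H$. At most $Q$ tuples occur in this dialogue. For all but a fraction $Q\eta$ of the indices $\sigma$, the relation $T_\sigma$ agrees with $T$ on these tuples, and its teacher produces the same dialogue. □

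Thus a deterministic learner needs at least $1/\eta$ queries on some target. A randomized learner needs $1/(2\eta)$ queries to succeed with probability $1/2$. We state the later bounds for deterministic learners.

## 3 A lower bound

Fix integers $\ell\ge2$ and $m\ge1$. We define a translation $T$ that needs about $8^\ell$ predicates. We then give $2^m$ approximations of $T$, each with about $4^\ell$ predicates, no two of which err on the same pair.

### 3.1 A hard translation

For $u\in\{0,1\}^*$, the *level* of $u$ is $\max(0,\lfloor |u|/\ell\rfloor-1)$. For $r$ from 1 up to the level, the $r$-th *flag* of $u$ is $u[(r+1)\ell]$. If $|u|\ge\ell$, the *selector* of $u$ is $\mathrm{sel}(u)=u[\ell]$, and the *window* $\mathrm{win}(u)$ is the suffix of $u$ of length $\ell$.

Let $u,v$ have levels $i,j$ and flags $\alpha_r,\beta_r$, respectively. A number $r\le\min(i,j)$ is *split* if $r=0$ or $\alpha_r\ne\beta_r$. The pair $(u,v)$ is *critical* if one of the following holds.

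- (C1) $i=j=m$, and $m$ is split.
- (C2) $i=j+2$, $j$ is split, and $\alpha_{j+1}=0$.
- (C3) $j=i+2$, $i$ is split, and $\beta_{i+1}=0$.

Criticality depends only on the two levels and the last three flags of each string.

Let $W$ be the set of strings
$$w=u\,\#\,h_0h_1\,1^{e-1}0,$$
where $u\in\{0,1\}^*$, $\ell\le|u|<(m+3)\ell$, $h_0,h_1\in\{0,1\}^\ell$ and $1\le e\le2\ell$. We call $u$ the *body* of $w$. Its level is at most $m+1$. The set $W$ is prefix-free, and its members have length at most $(m+7)\ell$.

For a bit $b$, put
$$\mathrm{val}(w,b)=\bigl(\mathrm{win}(u)\,h_b\bigr)[e].$$
The translation $T$ consists of the pairs $(w_1,w_2)\in W\times W$ whose bodies $(u,v)$ are critical and which satisfy
$$\mathrm{val}(w_1,\mathrm{sel}(v))=\mathrm{val}(w_2,\mathrm{sel}(u)).$$
We call the two sides of this equation the *values* of the two tapes.

The idea is as follows. A body may end without warning, so a reader keeps a window for each tape. Computing a value takes $2\ell$ bits of memory. If the reader is at a critical pair at that time, it must also keep the other window, for a total of $3\ell$ bits. Conditions (C2) and (C3) form the walls of a corridor around the diagonal $i=j$, and (C1) closes its end. Every level offers an opening in a wall, but the reader may have to guess which tape to advance first in order to find it.

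### 3.2 Small approximations of the translation

For $\sigma=(\sigma_1,\ldots,\sigma_m)\in\{1,2\}^m$, let $T_\sigma$ be the translation accepted by the following algorithm.

**Algorithm 1:** A reader with guesses $\sigma$

The algorithm rejects as soon as the part read from either tape is not a prefix of a member of $W$. It stores the last $\ell$ bits read from each tape. When it reads the first $\#$, it leaves the main procedure and calls **finish** on that tape.

```
Procedure:
    read ℓ bits from tape 1, then ℓ bits from tape 2;
    for r := 0 to m−1 do
        read ℓ bits from tape σ_{r+1};
        if r is not split or the last bit read is 1 then
            keep reading tape σ_{r+1} until # occurs;
        else
            read ℓ bits from the other tape;
    reject.                                              (*)

finish(t):
    let t' be the other tape;
    erase the stored window of t';
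    read the rest of the word on t and compute its value;
    read t' up to #, again storing the last ℓ bits;
    if the two bodies are not critical then reject;
    read the rest of the word on t' and compute its value;
    accept if the two values are equal, and reject otherwise.
```

We first check that the erased window is never needed.

**Lemma 3** *If the bodies are found to be critical in **finish**, then at least $\ell$ bits of the body on $t'$ were read after the erasure.*

**Proof:** Consider the two binary strings read when **finish** is called, in round $r<m$. We claim that they do not form a critical pair. If $\#$ occurs in the first reading of the round, both levels are $r$. If it occurs in the **else** branch, the levels differ by one. If it occurs in the **then** branch, tape $t'$ has level $r$ and tape $t$ has a larger level. In this last case criticality requires that $r$ is split and that flag $r+1$ of tape $t$ is 0, which the test has excluded. This proves the claim.

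At the call, the length read from $t'$ is a positive multiple of $\ell$. Fewer than $\ell$ further bits would change neither its level nor its flags, and the pair would remain noncritical. □

**Lemma 4** *There is an absolute constant $C\ge1$ such that $T_\sigma$ is defined by a DA-TEFS, and $T_\sigma^\circ$ by a DL-TEFS, with at most $Cm^2\ell\,4^\ell$ predicates.*

**Proof:** The algorithm uses two registers of $\ell$ bits. In the main procedure they hold the windows. While a value is computed, they hold one window and the string $h_b$ chosen by the other tape's selector. The remaining memory consists of the two levels, one counter with $O(\ell)$ values, and a constant number of bits. These bits record the selectors, the last three flags of each tape, the first value, and the place in the program. Hence there are $O(m^2\ell4^\ell)$ states.

Use one predicate for each state. A transition from $p$ to $q$ on the symbol $a$ becomes $p(ax,y)\leftarrow q(x,y)$ for tape 1, and $p(x,ay)\leftarrow q(x,y)$ for tape 2. The accepting state $p$ has the single clause $p(\varepsilon,\varepsilon)\leftarrow$. This DA-TEFS defines $T_\sigma$. With the heads $p(ax,ay)$ for tape 1 and $p(xa,ya)$ for tape 2, we obtain a DL-TEFS for $T_\sigma^\circ$. □

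**Lemma 5** *Each $T_\sigma$ is contained in $T$, and the $2^m$ sets $T-T_\sigma$ are pairwise disjoint.*

**Proof:** By Lemma 3, the algorithm decides membership in $T$ correctly unless it reaches line (\*). This gives the inclusion.

Suppose that it reaches (\*) on a member of $T$. Both bodies then have level $m$ or $m+1$, so they satisfy (C1), and $m$ is split. Every round took the **else** branch. Therefore, for each $r=1,\ldots,m$, the flags $\alpha_r$ and $\beta_r$ differ, and $\sigma_r$ is the tape whose $r$-th flag is 0. So the input determines $\sigma$. □

### 3.3 Size of exact definitions

We now show that no reading strategy for $T$ itself avoids storing nearly $3\ell$ bits. The strategy may depend on all the bits read and may change tapes at any position.

**Lemma 6** *Every scanner that respects $T$ has at least $8^\ell/(64\ell^3)$ states.*

**Proof:** A *seed* is a tuple $(A,B,H_0,H_1)$ with $A,B\in\{0,1\}^{\ell-1}$ and $H_0,H_1\in\{0,1\}^\ell$. There are $2^{4\ell-2}$ seeds. For each seed, we supply symbols to the scanner as it asks for them, in two phases.

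*First phase.* A position congruent to $c$ modulo $\ell$, where $1\le c<\ell$, receives $A[c]$ on tape 1 and $B[c]$ on tape 2. Both selectors are 0. The $r$-th flag of a tape is 0 if the $r$-th flag of the other tape has not yet been supplied, and is 1 otherwise.

The phase ends as soon as the levels differ by two or both equal $m$. Levels rise by one at a time, so this happens before any level exceeds $m+1$. The pair read is then critical. Indeed, every number up to the smaller level is split. Also, if the levels differ by two, the flags that only the longer string has are all 0.

If one of the strings is shorter than $\ell$, extend it to length $\ell$ by the same rule, without yet supplying the added bits. This changes no level or flag. Call the resulting critical pair $(u,v)$.

*Second phase.* Continue to supply the two tapes from the strings
$$u\#H_0H_1\qquad\text{and}\qquad v\#H_0H_1,$$
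and stop as soon as one of them has been read completely. Let $d$ be the number of unread symbols of the other, so $1\le d\le3\ell+1$. The *type* of the seed records the completed tape, $d$, $|u|\bmod\ell$ and $|v|\bmod\ell$. There are at most $2(3\ell+1)\ell^2\le8\ell^3$ types.

We claim that at most $2^{\ell+1}$ seeds share a given type and a given final state. By symmetry, let tape 1 be completed. Write $X=u\#H_0H_1$, and let $Y$ be the part read from tape 2. We shall use continuations $(s,t)$ that depend on the seed only through its type and satisfy $Xs,Yt\in W$. Since the scanner respects $T$, the truth value of $(Xs,Yt)\in T$ is the same for all the seeds under consideration. Note also that, given the type, $\mathrm{win}(u)$ determines $A$ and $\mathrm{win}(v)$ determines $B$.

*Case 1: $d\le2\ell+1$.* All of $v$ has been read. Let $t_0$ be the suffix of $\#0^{2\ell}$ of length $d$. For $1\le e\le2\ell$ and $1\le e'\le\ell$, take
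$$s=1^{e-1}0,\qquad t=t_0\,1^{e'-1}0.$$
The bodies of $Xs$ and $Yt$ are $u$ and $v$, and both selectors are 0. Hence
$$(Xs,Yt)\in T\iff\bigl(\mathrm{win}(u)H_0\bigr)[e]=\mathrm{win}(v)[e'].$$
These truth values determine the string $\mathrm{win}(u)\,H_0\,\mathrm{win}(v)$ up to complementing all its bits. There are thus at most two choices for $(A,B,H_0)$ and at most $2^\ell$ for $H_1$.

*Case 2: $d>2\ell+1$.* Part of $v$ is unread, so $v$ was extended after the first phase. Hence $|v|=\ell$ and $|Y|=3\ell+1-d<\ell$. For $1\le e\le2\ell$ and $b\in\{0,1\}$, take
$$s=1^{e-1}0,\qquad t=0^{\ell-1-|Y|}\,b\,\#\,0^{2\ell}\,1^{\ell-1}0.$$
The body of $Yt$ has level 0, as $v$ does, so it forms a critical pair with $u$. Its selector is $b$, and the value of tape 2 is also $b$. Hence
$$(Xs,Yt)\in T\iff\bigl(\mathrm{win}(u)H_b\bigr)[e]=b.$$
These truth values determine $A$, $H_0$ and $H_1$. At most $2^{\ell-1}$ choices remain for $B$.

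This proves the claim. The number of states is therefore at least
$$\frac{2^{4\ell-2}}{8\ell^3\cdot2^{\ell+1}}=\frac{8^\ell}{64\ell^3}.\qquad\square$$

### 3.4 Query complexity of learning

**Theorem 7** *There are constants $c,C'>0$ such that the following holds for all $m\ge1$ and $n\ge C'm^2$. Suppose that a learner identifies every translation defined by a DA-TEFS with at most $n$ predicates, and that its conjectures on these targets are DA-TEFS's with at most*
$$\frac{c\,n^{3/2}}{m^3(\log n)^{9/2}}$$
*predicates. Then, for some such target and some teacher, it asks at least $2^m$ queries. The counterexamples to its first $2^m-1$ queries have length $O(m\log n)$. The same holds with DL-TEFS's in place of DA-TEFS's.*

**Proof:** Put $C'=32C$, and let $\ell$ be the largest integer with $Cm^2\ell4^\ell\le n$. Then $2\le\ell\le\log n$, and maximality gives $n<8Cm^2\ell4^\ell$. By Lemma 4, every $T_\sigma$ is an admissible target.

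By Lemmas 1 and 6, a DA-TEFS that agrees with $T$ on $W\times W$ has at least
$$\frac{8^\ell}{320\,\ell^3}>\frac{n^{3/2}}{320\,(8C)^{3/2}\,m^3\,\ell^{9/2}}$$
predicates. Take $c=1/(320(8C)^{3/2})$. Then every permitted conjecture disagrees with $T$ on $W\times W$. By Lemma 5, Lemma 2 applies with $E=W\times W$ and $\eta=2^{-m}$.

For DL-TEFS's, use $T^\circ$, the family $(T_\sigma^\circ)$ and $E=(W\times W)^\circ$. The sets $T^\circ-T_\sigma^\circ$ are pairwise disjoint because folding is injective on $W\times W$. □

**Corollary 8** *For proper learning of DA-TEFS's, and for proper learning of DL-TEFS's, the following hold for all sufficiently large $n$.*

1. *Every polynomial query learner makes a conjecture with $\Omega(n^{3/2}/\log^{11}n)$ predicates on some target with at most $n$ predicates.*
2. *For fixed $0<\epsilon\le1/2$, a learner limited to $n^{3/2-\epsilon}$ predicates needs at least $2^{n^{\epsilon/4}}$ queries on some target with at most $n$ predicates.*

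**Proof:** Apply Theorem 7 with $m=\lceil\log^2n\rceil$ and with $m=\lceil n^{\epsilon/4}\rceil$, respectively. □

The proof does not depend on the clause notation. A deterministic two-tape automaton, with or without end markers, becomes a scanner when we add a sink and keep only its transitions on $\Sigma$. If the automaton agrees with $T$ on $W\times W$, this scanner respects $T$. Also, Algorithm 1 is such an automaton. Hence Theorem 7 and Corollary 8 hold for deterministic two-tape automata, with states in place of predicates. They hold for deterministic linear automata as well, by using the single string $w_1w_2^R$ in place of the fold.

## 4 Relations of larger arity

We next show that no single polynomial bounds the necessary number of predicates for all arities. A *$k$-tape system* is a deterministic EFS whose predicates have arity $k$ and whose clauses have the forms
$$p(\varepsilon,\ldots,\varepsilon)\leftarrow\qquad\text{and}\qquad p(x_1,\ldots,ax_i,\ldots,x_k)\leftarrow q(x_1,\ldots,x_k),$$
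with $a\in\Sigma$. By determinism, all recursive clauses of one predicate read the same tape.

Fix $\kappa\ge2$ and $k=\kappa(\kappa+1)$, and let $\ell,m\ge2$. Constants in this section may depend on $\kappa$. An *address* is a number written with $\lceil\log((\kappa+1)\ell+1)\rceil$ bits. For a binary string $Z$ and an address $c$, let $Z\langle c\rangle$ be $Z[c]$ if $1\le c\le|Z|$, and 0 otherwise.

The tapes form $\kappa$ groups. Each group has one *main tape* and $\kappa$ *key tapes*, with the formats
$$D_1c_0\,D_2c_1\cdots D_{m+1}c_m\qquad\text{and}\qquad E_{1,j}f_{1,j}\cdots E_{m,j}f_{m,j}\quad(1\le j\le\kappa).$$
The *blocks* $D_r$ and $E_{r,j}$ have $\ell$ bits. The bits $f_{r,1},\ldots,f_{r,\kappa}$ are the *keys of round* $r$. Each of $c_1,\ldots,c_m$ is an address, and the *header* $c_0$ is a list of $\kappa$ addresses. Let $(\gamma_1,\ldots,\gamma_\kappa)$ be the bitwise sum modulo 2 of the headers of all groups.

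If some round of group $g$ has all keys 0, let $r$ be the first such round, and define the *value* of the group as
$$(D_rE_{r,1}\cdots E_{r,\kappa})\langle c_r\rangle.$$
Otherwise its value is $D_{m+1}\langle\gamma_g\rangle$. Let $U$ be the set of tuples in this format for which the sum of the $\kappa$ values is even.

**Lemma 9** *There are relations $U_\sigma$, for $\sigma\in\{1,\ldots,\kappa\}^m$, each defined by a $k$-tape system with $(m\ell)^{O(1)}8^\ell$ predicates, such that on each tuple at most a fraction $\kappa(1-1/\kappa)^m$ of them disagree with $U$.*

**Proof:** The reader makes two passes over the groups. In the first pass, it starts a group by reading $D_1c_0$ and adding the header to a running sum. In round $r=1,\ldots,m$ it holds $D_r$ and reads $E_{r,\sigma_r}f_{r,\sigma_r}$.

- If this key is 1, the blocks of round $r$ cannot affect the value. The reader discards them, records $r$, suspends the group, and starts the next group.
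- If this key is 0, it reads $D_{r+1}c_r$ and then round $r$ of the other key tapes. Of $D_rE_{r,1}\cdots E_{r,\kappa}$ it retains only the addressed bit. If all keys were 0, the value is known, so it reads the group to the end and starts the next group. Otherwise it continues with round $r+1$, or gives up and rejects if $r=m$.

After the first pass all $\gamma_g$ are known. In the second pass the reader finishes the suspended groups one at a time. It reads $D_{r+1}c_r$ before the unread part of round $r$ on the key tapes, so two blocks of memory suffice to compute the value. Finally it checks the parity.

At most three blocks are stored at any time. The rest of the memory is a bounded number of counters and addresses. Converting states to predicates as in Lemma 4 gives the size bound.

The reader errs only by giving up. For a fixed tuple, it gives up in a given group only if every round $r$ has a key 1 while $f_{r,\sigma_r}=0$. This has probability at most $(1-1/\kappa)^m$ over $\sigma$. Summing over the groups completes the proof. □

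**Lemma 10** *A $k$-tape system that agrees with $U$ on all tuples in the above format has at least $2^{(\kappa-1)\ell}/(m\ell)^{O(1)}$ predicates.*

**Proof:** A seed now consists of one $\ell$-bit string for each tape, which is supplied for every block on that tape. All bits of addresses and headers are supplied as 0. A key is supplied as 1 exactly when it is the last of the $\kappa$ keys of its round and group to be read.

Call a field $c_r$ *touched* once its first bit has been read. Stop as soon as one of the following holds.

- (a) In some group, for some $r\ge1$, the field $c_r$ is untouched and $\kappa-1$ keys of round $r$ have been read.
- (b) Exactly $\kappa-1$ headers are touched.

Every tuple in the format whose addresses and headers are all zero belongs to $U$. So the derivation cannot get stuck before all tapes are read, and the stopping time exists.

Fix the current predicate and the $k$ reading positions at that time. We show that they determine $\kappa-1$ of the strings in the seed. For a group and a round $r$, the *standard completion* sets the unread keys of that round and group to 0, all other unread keys to 1, and all other unread bits to 0. It depends only on the positions. Every other round of the group then has a key 1, either supplied earlier or set by the completion.

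Suppose that (a) holds. The $\kappa-1$ keys already read in round $r$ are 0, so in the standard completion round $r$ gives the value of the group. Changing $c_r$ from 0 to the address of a bit changes membership in $U$ exactly when that bit is 1. Membership depends only on the current predicate and the completion. Hence the $\kappa-1$ blocks $E_{r,j}$ preceding those keys are determined.

Suppose that (b) holds and (a) does not. Take a group $g$ with a touched header, and let $c_{r-1}$ be its last touched field. The block $D_r$ has been read.

- If $r\le m$, then $c_r$ is untouched. Since (a) has never held, fewer than $\kappa-1$ keys of round $r$ have been read, and they are all 0. The preceding argument determines $D_r$.
- If $r=m+1$, set all unread keys to 1 and all other unread bits to 0. Then vary the $g$-th address in the one untouched header. This varies only $\gamma_g$, and so determines $D_{m+1}$.

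Thus the seed strings of $\kappa-1$ main tapes are determined.

In either case, at most a fraction $2^{-(\kappa-1)\ell}$ of the seeds lead to a given predicate and given positions. There are $(m\ell)^{O(1)}$ tuples of positions, and the bound follows. □

**Theorem 11** *For every $\kappa\ge2$ and $\epsilon>0$ there is $\delta>0$ such that the following holds for $k=\kappa(\kappa+1)$ and all sufficiently large $n$. Learning $k$-tape systems with at most $n$ predicates, using as conjectures $k$-tape systems with at most $n^{(\kappa-1)/3-\epsilon}$ predicates, requires at least $2^{n^\delta}$ queries.*

**Proof:** Let $b$ bound the exponents $O(1)$ in Lemmas 9 and 10. Put $m=\lceil n^{2\delta}\rceil$, and let $\ell$ be the largest integer with $(m\log n)^b8^\ell\le n$. For small $\delta$ and large $n$ we have $2\le\ell\le\log n$, so the $U_\sigma$ are admissible targets. The bound of Lemma 10 is at least $n^{(\kappa-1)/3-O(\delta)}$, which exceeds the permitted size when $\delta$ is small enough. Lemma 2 applies with $E$ the set of tuples in the format and
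$$\eta=\kappa(1-1/\kappa)^m\le2^{-n^\delta}.\qquad\square$$

## 5 Conclusion

For DR-TEFS's, a learner never has to invent more predicates than the target contains. We have shown that this property is lost once a deterministic system may choose which argument to read, or which end of the arguments to read. A proper learner with polynomially many queries must then use $n^{3/2-o(1)}$ predicates on some targets with at most $n$. For $k$-tape systems the necessary exponent is unbounded as $k$ grows.

The determinism of the conjectures is essential to these examples. By Lemma 5, $T$ is the union of $T_\sigma$ and $T_{\sigma'}$ for any $\sigma\ne\sigma'$, so it has a small nondeterministic definition. We have not shown that $3/2$ is the optimal exponent for binary relations. Determining that exponent, and its growth with the arity, remains for future work.
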